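# Optimal Two-Sided Statistical Model Checking for Expected Reachability Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reward that a Markov chain collects on its way to a goal is unbounded, so its expectation is hard to bound from above by simulation. Budde, Hartmanns, Meggendorfer, Weininger and Wienhöft gave sound lower bounds that converge to the expectation. We strengthen their theorem to two-sided intervals with explicit rates. For chains with at most $n$ states, transition probabilities at least $p$ and state rewards at most $r$, the worst-case cost of excluding unseen behaviour at precision $\varepsilon$ is $O(\sqrt{rp^{-n}/\varepsilon})$ runs. This is the square root of what any method based on an a priori tail bound needs, and we prove a matching lower bound. If states can be compared, knowing $p$ alone suffices, with only two states in memory. Finally, we give nearly matching upper and lower bounds for individual chains.

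## 1 Introduction

Statistical model checking (SMC) analyses a probabilistic model by simulating it. A sound procedure returns an interval that misses the true value with probability at most $\delta$. The result is probably approximately correct (PAC) if the interval also has length at most $2\varepsilon$. We study the expectation $\mu$ of the reward $X$ that a finite discrete-time Markov chain (DTMC) accumulates before reaching its goal.

Budde et al. [1] prove two results on this problem. Their Theorem 1 derives *limit-PAC lower bounds* from the Dvoretzky–Kiefer–Wolfowitz inequality. These are always sound and eventually $\varepsilon$-close, but come with no upper bound and no rate. Their Lemma 1 gives two-sided bounds by cutting paths at a horizon computed from $n$, $p$ and $r$. Combined with Hoeffding's inequality, this takes at least order $n^2r^2p^{-2n}/\varepsilon^2$ runs when $\varepsilon\le rp^{-n}/2$.

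Better statistics alone cannot bring this cost below order $rp^{-n}/\varepsilon$ (Remark 1). To go further, we use a property of the chain: a region that is hard to leave takes up many states, and these states are then unavailable for making it hard to reach.

**Our contribution** is a two-sided version of the limit-PAC theorem, together with its sample complexity. Let $\sigma^2$ be the variance of $X$ and put
$$Q=1+\sigma^2/\varepsilon^2+\mu/\varepsilon .$$
No procedure below is told $\mu$ or $\sigma$.

- From path rewards alone, $O\big((Q+\sqrt{rp^{-n}/\varepsilon})\log\frac1\delta\big)$ runs give a PAC interval (Theorem 1). The procedure stores $O(\log\frac1\delta)$ numbers.
- If states can be tested for equality, two-sided limit-PAC intervals need neither $n$ nor $r$, and only two states are stored (Theorem 2).
- With unrestricted memory, the worst-case term can be replaced by an explicit parameter $\Gamma(M)$ of the chain $M$ (Theorem 3).
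- The worst-case term, in its exact form, is optimal up to a constant factor. Under mild conditions, $\sigma^2/\varepsilon^2$ and $\Gamma(M)$ are both necessary on each individual chain (Theorem 4).

**Our focus** is the number of runs for a given absolute error. As in [1], runs start in the initial state and reach the goal almost surely. We have not optimised constants and report no experiments.

**Related work.** The follow-up [2] extends the approach of [1] to quantiles and risk measures, but its upper bounds for reachability rewards remain infinite. Lower bounds on non-negative means are well developed. They include betting methods [3,4] and Gaffke's bound, whose validity and efficiency were proved recently [5,6]. Ramdas and Martinez-Taboada [7] obtain asymptotically efficient two-sided intervals for unbounded variables from a known tail or moment bound. Our main step is to certify a much smaller tail bound from the runs themselves.

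Using $p$ to decide that no transition has been overlooked is an idea from [8,9], where visited states are stored. Akshay, Bansal and Mahla [10] certify almost-sure reachability through expected hitting times in a learned model. Their sample bound is polynomial in $(2/p)^D$, where $D$ is the largest distance to the goal. Truncating at a quantile of a separate sample, as we do, is familiar from trimmed-mean estimation [11].

## 2 Background

**Models.** A DTMC $M=\langle S,R,T,s_I\rangle$ has a finite state set $S$, rewards $R\colon S\to[0,\infty)$, an initial state $s_I$, and transition probabilities $T(s,s')$ for $s\in S$ and $s'\in S\cup\{\bot\}$. The goal is $\bot\notin S$. Every state is reachable from $s_I$ and can reach $\bot$. A goal set in the sense of [1] is modelled by sending each goal state to $\bot$ with probability 1.

Fix $0<p\le\frac12$ and $r>0$. The class $\mathcal C=\mathcal C(n,p,r)$ contains the DTMCs with $|S|\le n$, all non-zero transition probabilities at least $p$, and all rewards at most $r$. We allow $n=\infty$ or $r=\infty$, meaning that no such bound is known. Note that $n$ does not count $\bot$. Put
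$$b(d)=r\sum_{i=1}^d p^{-i},\qquad b(0)=0,\qquad b(\infty)=\infty .$$
Then $rp^{-d}\le b(d)\le 2rp^{-d}$ for $d\ge1$.

**Properties.** A run $s_0\dots s_{\tau-1}\bot$ has reward $X=\sum_{i<\tau}R(s_i)$. We write $\mathbb P_s$ and $\mathbb E_s$ for runs from $s$, and omit the index for $s_I$. Let
$$V(s)=\mathbb E_sX,\qquad V(\bot)=0,\qquad \mu=V(s_I),\qquad H=\max_sV(s).$$
For $U\subseteq S$, let $\alpha(U)$ be the probability that a run visits $U$, and write $\alpha(s)=\alpha(\{s\})$.

**Statistical model checking.** A *procedure* draws independent runs, sees their states and rewards, and returns an interval $I$. It may randomise and stop adaptively. Throughout, $\delta\le0.1$ and $L=\lceil\ln(9/\delta)\rceil$.

**Definition 1.** A procedure is *sound* if, on every $M\in\mathcal C$, it returns an interval missing $\mu$ with probability at most $\delta$. A family of sound procedures indexed by $k$ gives *limit-PAC intervals* if, for all $M\in\mathcal C$ and $\varepsilon>0$, there is $k_0$ such that
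$$\mathbb P(\mu\in I\text{ and }|I|\le2\varepsilon)\ge1-\delta\qquad\text{for all }k\ge k_0 .$$

This is the two-sided form of [1, Def. 3], called *effective bounds* in [2].

**Statistical methods.** For a binomial variable $Z$, Chernoff's bounds give
$$\mathbb P(Z\ge3m)\le e^{-m}\ \text{ if }\mathbb EZ\le m,\qquad \mathbb P(Z\le m/2)\le e^{-m/8}\ \text{ if }\mathbb EZ\ge m. \tag{1}$$
Let $Y_1,\dots,Y_k\in[0,t]$ be i.i.d. with mean $\mu_Y$ and variance $\sigma_Y^2$. Let $\bar Y$ be their average and $\hat\sigma^2$ their unbiased sample variance. By Maurer and Pontil [12, Thms. 4 and 10], with probability at least $1-5e^{-L}$,
$$|\bar Y-\mu_Y|\le\hat\sigma\sqrt{\frac{2L}k}+\frac{7tL}{3(k-1)}\qquad\text{and}\qquad\hat\sigma\le\sigma_Y+t\sqrt{\frac{2L}{k-1}}. \tag{2}$$

## 3 Sound SMC from Path Rewards

### 3.1 Bounding the Unseen Reward

**Example 1.** A *trap of depth $d$* is a row of $d$ states, each with reward $r$. Each state advances with probability $p$, the last one to $\bot$, and otherwise returns to the first. The expected reward from the first state is $b(d)$, by the usual formula for the waiting time until $d$ consecutive successes.

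An a priori bound must allow for a trap of depth $n$. Such a trap leaves no states to hide behind, so simulation would reveal it. The next two lemmas make this observation quantitative for all chains.

**Lemma 1.** For all $s\in S$ and $t\ge0$, we have $\mathbb E_s(X-t)^+\le H\,\mathbb P_s(X>t)$. In particular, $V(s)\le t+H\,\mathbb P_s(X>t)$.

*Proof.* On $\{X>t\}$, let $j$ be the first index with $\sum_{i\le j}R(s_i)>t$. Then $X-t\le\sum_{i\ge j}R(s_i)$. By the strong Markov property, this sum has conditional expectation $V(s_j)\le H$. ∎

**Lemma 2.** Let $M\in\mathcal C$ have $H>0$. Put $A=\{s\mid V(s)>H/2\}$ and $a=|A|$. Then

1. $H\le2b(a)$;
2. $\alpha(A)\ge p^{|S|-a}$;
3. $\mathbb P(X>t)\ge\alpha(A)/4$ for $0\le t\le H/4$.

*Proof.* For part 1, let $\Delta=H-V\ge0$. For each transition $s\to s'$,
$$p\,\Delta(s')\le\sum_uT(s,u)\Delta(u)=\Delta(s)+R(s)\le\Delta(s)+r .$$
Take a shortest path from a state with $\Delta=0$ to $(S\setminus A)\cup\{\bot\}$. It has at most $a$ transitions. Since $(b(i)+r)/p=b(i+1)$, we have $\Delta\le b(i)$ after $i$ transitions. At the end of the path, $\Delta\ge H/2$.

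For part 2, a shortest path from $s_I$ to $A$ has at most $|S|-a$ transitions.

For part 3, Lemma 1 gives $\mathbb P_s(X>t)\ge(V(s)-t)/H\ge\frac14$ for $s\in A$. Apply the strong Markov property at the first visit to $A$, using that rewards are non-negative. ∎

**Proposition 1.** Let $n,r<\infty$, $M\in\mathcal C$, $t\ge0$ and $\eta=\mathbb P(X>t)$. Then
$$\mathbb E(X-t)^+\le\max\{4t\eta,\ 16\,rp^{-n}\eta^2\}.$$

*Proof.* If $H>4t$, Lemma 2 gives $H\le4rp^{-a}$ and $p^{n-a}\le4\eta$, so $H\le16rp^{-n}\eta$. Now apply Lemma 1. ∎

The factor $p^{-n}$ is thus multiplied by the *square* of a probability that sampling can show to be small.

### 3.2 Two-Sided Intervals

Fix a batch size $k>32L$ and put $h=L/k$. For smaller $k$, we return $[0,\infty]$. By Lemma 2, the sampled rewards bound $H$ unless $A$ is rarely visited. We treat that case separately.

**Definition 2.** A *guard* is a statistic $B\in[0,\infty]$ such that $\mathbb P(B<H)\le e^{-L}$ for every $M\in\mathcal C$ with $H>0$ and $\alpha(A)\le32h$.

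Given a guard $B$, the procedure **Guarded-$\mathbb E$** works as follows.

1. Sample $k$ runs. Let $t$ be the $3L$-th largest of their rewards.
2. Sample $k$ new rewards $X_i$ and put $Y_i=\min\{X_i,t\}$. Let $w=\hat\sigma\sqrt{2h}+3th$, with $\hat\sigma$ as in (2).
3. Return
$$I=\big[\,\bar Y-w,\ \ \bar Y+w+8h\max\{4t,B\}\,\big].$$

Apart from the guard and the simulator's current state, this stores $O(L)$ numbers.

**Lemma 3.** For every guard $B$ and $M\in\mathcal C$, with probability at least $1-8e^{-L}$,
$$\mu\in I\qquad\text{and}\qquad|I|\le46\,\sigma\sqrt h+43\,\mu h+8hB .$$

*Proof (sketch; full proof in App. B.1).* The threshold $t$ is exceeded with probability at most $8h$. Lemma 2 and the guard give $H\le\max\{4t,B\}$, so Lemma 1 bounds the truncation error. Chebyshev's inequality bounds $t$. ∎

Our first guard needs no data. For $n<\infty$, let $j$ be the least integer with $p^j\le32h$, and set
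$$B_1=2b\big((n-j)^+\big).$$
Its cost is described by
$$\Gamma^*=\max_{0\le i<n}\ \min\{p^{-i},\ b(n-i)/\varepsilon\}.$$
A minimum is at most the geometric mean, so $\Gamma^*\le\sqrt2\,y$ with $y=\sqrt{rp^{-n}/\varepsilon}$. If $rp^{n-2}\le\varepsilon\le rp^{-n}$, choosing $i$ nearest to $\log_{1/p}y$ also gives $\Gamma^*\ge\sqrt p\,y$.

**Theorem 1.** Let $n<\infty$. Guarded-$\mathbb E$ with $B_1$ uses only the rewards of $2k$ runs and gives limit-PAC intervals with
$$k_0=O\big((Q+\Gamma^*)\log\tfrac1\delta\big).$$
For every $k>32L$, with probability at least $1-\delta$, the interval contains $\mu$ and
$$|I|\le46\,\sigma\sqrt{\frac Lk}+43\,\mu\frac Lk+1024\,rp^{-n}\Big(\frac Lk\Big)^2 .$$
Moreover, its lower endpoint is a limit-PAC lower bound for every non-negative random variable with finite mean.

Here and below, the constants in $O(\cdot)$ are absolute. The last sentence of the theorem retains the full guarantee of [1, Thm. 1].

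*Proof.* If $\alpha(A)\le32h$, Lemma 2 gives $p^{n-a}\le32h$. Hence $a\le n-j$ and $H\le B_1$, so $B_1$ is a guard. Since
$$8hB_1\le32h\,rp^{-n}p^j\le1024\,rp^{-n}h^2,$$
Lemma 3 yields soundness and the bound on $|I|$.

Now let $k>32L\Gamma^*$. If $j\ge n$, then $B_1=0$. Otherwise $p^{-j}\ge1/(32h)>\Gamma^*$, which forces $b(n-j)\le\varepsilon\Gamma^*$. In both cases $8hB_1\le\varepsilon/2$. The other two terms of Lemma 3 satisfy
$$46\,\sigma\sqrt h+43\,\mu h\le\varepsilon\qquad\text{whenever }k\ge10^4QL. \tag{3}$$
This gives $k_0$. The claim about general random variables is proved in App. B.1. ∎

### 3.3 Discussion

**Remark 1.** No method that uses only a tail bound valid throughout $\mathcal C$ can match Theorem 1. Let $n,r<\infty$ and $\eta=3\varepsilon/b(n)\le\frac12$. Consider a variable that with probability $\eta$ is the reward of a trap of depth $n$, and otherwise is $0$. It obeys every such tail bound and has mean $3\varepsilon$. It also agrees with $X\equiv0$ with probability $1-\eta$. By the argument of Lemma 5 below, such a method needs at least
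$$\frac{b(n)}{6\varepsilon}\ln\frac1{3\delta}$$
runs even when $X\equiv0$.

**Example 2.** Take $n=5$, $p=0.05$ and $r=\varepsilon=1$ as in [1, Remark 1], with $\delta=0.05$. To isolate the cost of unseen behaviour, let $X\equiv0$. The horizon of [1] with Hoeffding's inequality needs over $10^{17}$ runs. Any a priori tail bound needs over $10^6$. Here $\Gamma^*=420$, so $1.7\cdot10^5$ runs suffice for Guarded-$\mathbb E$. For $n=10$, the last two figures become $3\cdot10^{12}$ and $1.3\cdot10^9$.

## 4 Sound SMC with Observed States

Without a bound on $|S|$, path rewards alone cannot give an upper bound (App. A). Comparing states removes this obstacle.

### 4.1 Dropping the Bounds on States and Rewards

Mark each position of a run independently with probability $q$. Let $\kappa_q(s)$ be the probability that the run has a marked visit to $s$. Put $\rho=\min_s\kappa_p(s)$, so that
$$p\min_s\alpha(s)\le\rho\le\min_s\alpha(s).$$
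The next lemma shows that a chain with a rare state always has a state that is both easy to find and rarely marked.

**Lemma 4.** If $\rho\le\theta\le1$, there is a state $s$ with $\alpha(s)\ge\theta$ and $\kappa_p(s)\le2\theta$. For this state, some $q\in[p,\frac12]$ satisfies $\theta/2\le\kappa_q(s)\le2\theta$.

The proof is in App. B.2. To search for such a state, simulate $k$ *outer* runs. At every position, pause the outer run and simulate $k$ fresh runs, marked with probability $p$. Count how many have a marked visit to the paused state. Set $B_2=0$ if all counts are at least $192L$, and $B_2=\infty$ otherwise.

**Theorem 2.** Guarded-$\mathbb E$ with $B_2$ gives limit-PAC intervals on $\mathcal C(\infty,p,\infty)$, with
$$k_0=O\Big(Q\log\frac1\delta+\frac1\rho\log\frac{\mathbb E\tau}{\rho\delta}\Big).$$
It stores two states and $O(L)$ numbers, and uses $3k+k^2\,\mathbb E\tau$ runs in expectation.

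*Proof (sketch; full proof in App. B.3).* If $A$ is rarely visited, the outer runs find the state of Lemma 4 and its count is too small. Once $k\rho$ is large, all counts pass. ∎

**Corollary 1.** Given only $p$, one can compute a PAC interval for $\mu$ with an almost surely terminating procedure that stores two states.

*Proof.* In stage $i=1,2,\dots$, use $k=2^i$ and error probability $\delta_i=\delta/(i(i+1))$. Stop at the first interval of length at most $2\varepsilon$. Soundness follows from $\sum_i\delta_i=\delta$. The threshold $k_0$ grows only logarithmically in $i$. Hence, for large $i$, stage $i$ fails to stop with probability at most $\delta_i$, which tends to $0$. ∎

This removes two of the three bounds required by [1, Cor. 1]. The remaining bound $p$ is necessary (App. A).

### 4.2 Adapting to the Chain

A state that is seen often cannot belong to a hidden trap. At probability scale $\theta$, the number of states available for such a trap is
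$$d(\theta)=n-|S|+u(\theta),\qquad u(\theta)=\max\{|U|\mid U\subseteq S,\ \alpha(U)<\theta\}.$$

**Definition 3.** A scale $\theta\in(0,1]$ is *safe* if $\theta\le\rho$ or $\theta\,b(d(\theta))\le\varepsilon$. The *certification cost* $\Gamma=\Gamma(M)$ is the reciprocal of the largest safe scale.

The largest safe scale exists because $d$ is non-decreasing and left-continuous. We put $\Lambda=1+\log_2\max\{1,\varepsilon\Gamma/r\}$.

The third guard stores $k$ further runs, marked with probability $p$. If each state occurring in them has a marked visit in at least $192L$ of the runs, set $B_3=0$. Otherwise, let $D$ be the least number of distinct states that can remain after deleting at most $96L$ of the runs, and set $B_3=2b(n-D)$. We make no claim about the time needed to compute $D$.

**Theorem 3.** For finite or infinite $n$ and $r$, Guarded-$\mathbb E$ with $B_3$ uses $3k$ runs and gives limit-PAC intervals with
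$$k_0=O\big((Q+\Gamma)\log\tfrac1\delta+\Gamma\Lambda\log|S|\big).$$

*Proof (sketch; full proof in App. B.4).* If $A$ is rarely visited, deleting the few runs that meet it shows $a\le n-D$. For large $k$, either $B_3=0$ or $n-D\le d(1/\Gamma)$. ∎

## 5 Optimality

Let $K(M)$ be the least $k$ for which some sound procedure, run on $M$, returns an interval of length at most $2\varepsilon$ within $k$ runs with probability at least $1-\delta$. This procedure may be tailored to $M$ and may use unlimited memory. Put $\ell=\ln\frac1{6\delta}$, which is $\Theta(\log\frac1\delta)$.

**Lemma 5.** Suppose runs of $M,M',M''\in\mathcal C$ can be coupled to coincide with probability at least $1-\eta$, where $0<\eta\le\frac12$. If the expected rewards of $M'$ and $M''$ differ by more than $2\varepsilon$, then $K(M)\ge\frac1{2\eta}\ln\frac1{3\delta}$.

*Proof.* Take a procedure attaining $k=K(M)$. Execute it on the three chains with coupled runs and shared internal randomness. Suppose the first $k$ runs coincide and the execution on $M$ returns an interval of length at most $2\varepsilon$ within them. The other executions then return the same interval, and one of them errs. Thus $e^{-2\eta k}\le(1-\eta)^k\le3\delta$. ∎

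**Theorem 4.**

(a) If $n<\infty$ and $\Gamma^*\ge12$, some $M\in\mathcal C$ with $X\equiv0$ has $K(M)\ge\Gamma^*\ell/12$.

For *every* $M\in\mathcal C$ whose non-zero transition probabilities are at least $2p$:

(b) If $\Gamma\ge48$, then $K(M)\ge\Gamma\ell/48$.

(c) If $\sigma^2\ge48\,\varepsilon\mu+20000\,\varepsilon^2$, then $K(M)\ge\sigma^2\ell/(20000\,\varepsilon^2)$.

*Proof (sketch; full proof in App. B.5).* For (a), we divide the states between a trap and an unlikely path into it. For (b), we build a trap from unused and rarely visited states. For (c), we tilt the chain exponentially if $H$ is small. If $H$ is large, we add a rarely taken transition into a state of value $H$. ∎

Part (c) needs some slack in the probabilities. For $p=\frac12$, for instance, the transition graph determines them exactly.

**Corollary 2.** Let $M\in\mathcal C$ have non-zero transition probabilities at least $2p$. The procedure of Theorem 3 reaches precision $\varepsilon$ with
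$$O\big(K(M)+(1+\mu/\varepsilon)\log\tfrac1\delta+\Gamma\Lambda\log|S|\big)$$
runs. If the condition in (c) holds and $\delta\le|S|^{-\Lambda}$, then
$$K(M)=\Theta\Big(\Big(\frac{\sigma^2}{\varepsilon^2}+\Gamma(M)\Big)\log\frac1\delta\Big),$$
and that procedure attains this order.

*Proof.* If the condition in (b) fails, then $\Gamma=O(1)$. If the condition in (c) fails, then $\sigma^2/\varepsilon^2=O(1+\mu/\varepsilon)$. The first claim therefore follows from Theorems 3 and 4. Under the further assumptions, $Q=O(\sigma^2/\varepsilon^2)$ and $\Lambda\log|S|\le\log\frac1\delta$, which gives the second. ∎

**Remark 2.** If $\rho\,b(n-|S|)\ge\varepsilon$, then $\Gamma=1/\rho$. This already happens when $n$ exceeds $|S|$ by a logarithmic amount. Under the assumptions of (b), every sound procedure then needs, up to a constant factor, enough runs to see the rarest state. Avoiding this cost requires more information about the model than $n$, $p$ and $r$.

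## 6 Conclusion

The limit-PAC lower bounds of Budde et al. extend to two-sided intervals for reachability rewards, without storing the state space. The worst-case cost of unseen behaviour is $\Theta(\Gamma^*\log\frac1\delta)$ runs, where $\Gamma^*\le\sqrt{2rp^{-n}/\varepsilon}$. When states can be compared, a bound on the smallest transition probability is the only one of the three bounds that is needed. Our bounds for individual chains leave the two additive terms of Corollary 2. We do not know whether these can be removed, or whether the rate of Theorem 3 is attainable with a constant number of stored states.

## A Impossibility of Upper Bounds with Less Information

The following argument is in the style of [13] and [1, App. A].

**Proposition 2.** Consider a procedure that either

1. is sound for all chains with at most two states and rewards at most 1, or
2. sees only path rewards and is sound on $\mathcal C(\infty,p,1)$.

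On the chain that moves directly to $\bot$ with reward $0$, it returns a finite upper bound with probability at most $\delta$.

*Proof.* We construct chains with means $\mu_i\to\infty$ whose observations differ from those of the trivial chain with probability $\eta_i\to0$ per run.

In case 1, the initial state has reward $0$ and moves with probability $\eta_i=1/i$ to a second state, and otherwise to $\bot$. The second state has reward 1 and loops, exiting with probability $1/i^2$.

In case 2, take a row of $i$ states with reward $0$, each advancing with probability $p$ and otherwise moving to $\bot$. Append a trap of depth $2i$. Then $\eta_i=p^i$ and $\mu_i\ge p^{-i}$.

Fix $k$ and $c$. On the trivial chain, the probability of returning an upper bound below $c$ within $k$ runs is at most $\delta+k\eta_i$ whenever $\mu_i\ge c$. Let $i\to\infty$, and then $k,c\to\infty$. ∎

## B Proofs

### B.1 Lemma 3 and the Last Claim of Theorem 1

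Write $\bar F(x)=\mathbb P(X>x)$. For $0<y<1$, let $x_y=\inf\{x\ge0\mid\bar F(x)\le y\}$, so that $\bar F(x_y)\le y\le\mathbb P(X\ge x_y)$.

In the first batch, the number of rewards at least $x_{8h}$ has mean at least $8L$. The number exceeding $x_h$ has mean at most $L$. By (1), except with probability $2e^{-L}$,
$$x_{8h}\le t\le x_h,\qquad\text{and hence}\qquad\bar F(t)\le8h. \tag{4}$$
Conditionally on $t$, (2) fails with probability at most $5e^{-L}$. If $M$ satisfies the hypothesis of Definition 2, we also exclude the event $B<H$. The excluded events have total probability at most $8e^{-L}$. From now on, $t$ is held fixed in expectations.

*Coverage.* By (2), $|\bar Y-\mu_Y|\le w$. By Lemma 1 and (4),
$$0\le\mu-\mu_Y=\mathbb E(X-t)^+\le8hH .$$
If $H>4t$, Lemma 2 gives $\alpha(A)\le4\bar F(t)\le32h$. The hypothesis of Definition 2 then holds, so $H\le B$. Hence $H\le\max\{4t,B\}$ and $\mu\in I$.

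*Length.* The second inequality in (2) and $k>32$ give
$$2w\le3\sigma_Y\sqrt h+11th. \tag{5}$$
Truncation is 1-Lipschitz, so $\sigma_Y\le\sigma$. Chebyshev's inequality gives $x_h\le\mu+\sigma/\sqrt h$, so $th\le\mu h+\sigma\sqrt h$. Therefore
$$|I|\le3\sigma\sqrt h+43th+8hB\le46\sigma\sqrt h+43\mu h+8hB .$$

*General random variables.* Statements (2), (4) and (5) do not use the chain. For any $X\ge0$ with finite mean $\mu$, we have $\sigma_Y^2\le t\mu$, so they yield
$$0\le\mu-(\bar Y-w)\le3\sqrt{\mu\,th}+11th+\mathbb E(X-t)^+ .$$
For $c>0$, put $\psi(c)=\mathbb E[X\mathbf 1_{X>c}]$. Distinguishing $x_h\le c$ from $x_h>c$ gives $th\le x_hh\le ch+\psi(c)$. Also,
$$\mathbb E(X-t)^+\le\mathbb E[X\mathbf 1_{X>t}]\le8ch+\psi(c).$$
With $c=h^{-1/2}$, both bounds tend to $0$ as $k\to\infty$. ∎

### B.2 Lemma 4

Let $\xi(s)$ be the probability of never returning to $s$ when starting there. Decomposing a run into excursions from $s$ gives
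$$\kappa_q(s)=\alpha(s)\,\frac q{q+(1-q)\xi(s)} .$$
Let $s'\in S$ be a successor of $s$. Each excursion begins with the transition to $s'$ with probability at least $p$. It begins with another transition and never returns with probability at most $\xi(s)$. Hence
$$\alpha(s')\ge\alpha(s)\,\frac p{p+\xi(s)}\ge\frac{\kappa_p(s)}2 . \tag{6}$$

If all states have $\alpha\ge\theta$, choose $s$ with $\kappa_p(s)=\rho$. Otherwise, since $\alpha(s_I)=1$ and all states are reachable, some transition $s\to s'$ has $\alpha(s)\ge\theta>\alpha(s')$. Then (6) gives $\kappa_p(s)\le2\theta$.

If $\kappa_p(s)\ge\theta/2$, take $q=p$. Otherwise, since $\kappa_{1/2}(s)\ge\alpha(s)/2\ge\theta/2$, continuity gives $q\in[p,\frac12]$ with $\kappa_q(s)=\theta/2$. ∎

### B.3 Theorem 2

*$B_2$ is a guard.* If $H>0$ and $\alpha(A)\le32h$, then $\rho\le32h<1$. Lemma 4 provides a fixed state $s$ with $\alpha(s)\ge32h$ and $\kappa_p(s)\le64h$. The outer runs all miss $s$ with probability at most $e^{-32L}$. By (1), the first count for $s$ reaches $192L$ with probability at most $e^{-64L}$. Thus $B_2=\infty$ except with probability $e^{-L}$.

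*Convergence.* Let $k\rho\ge384L$. Conditionally on the outer runs, each count is below $192L$ with probability at most $e^{-k\rho/8}$. The expected number of counts is $k\,\mathbb E\tau$, so
$$\mathbb P(B_2\ne0)\le k\,\mathbb E\tau\;e^{-k\rho/8}\le\frac{6\,\mathbb E\tau}\rho\,e^{-k\rho/16}.$$
This is at most $e^{-L}$ once $k\rho\ge16\big(L+\ln(6\,\mathbb E\tau/\rho)\big)$. Lemma 3, (3) and $9e^{-L}\le\delta$ give $k_0$.

The only states stored are the current states of the outer and inner runs. There are $2k$ runs in steps 1 and 2, $k$ outer runs, and $k^2\,\mathbb E\tau$ inner runs in expectation. ∎

### B.4 Theorem 3

*$B_3$ is a guard.* Let $H>0$ and $\alpha(A)\le32h$. Except with probability $e^{-32L}+e^{-64L}$, the state $s$ from App. B.3 occurs in the stored runs and is marked in fewer than $192L$ of them. Then $B_3=2b(n-D)$.

By (1), except with probability $e^{-32L}$, fewer than $96L$ runs meet $A$. Deleting these shows $D\le|S|-a$. Hence $B_3\ge2b(a)\ge H$ by Lemma 2. The three exceptional probabilities sum to at most $e^{-L}$.

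*Convergence.* Let $\theta=1/\Gamma$ and $k\theta\ge384L+8\Lambda\ln|S|$. Then $|S|^\Lambda e^{-k\theta/8}\le e^{-L}$.

If $\theta\le\rho$, then (1) and a union bound over states give $B_3=0$ except with probability $e^{-L}$.

Otherwise $b(d)\le\varepsilon\Gamma$, where $d=d(\theta)$. Either $d=0$ or $r2^d\le\varepsilon\Gamma$, so $u=u(\theta)$ satisfies $u+1\le d+1\le\Lambda$. Every set of $u+1$ states has visit probability at least $\theta$, and there are at most $|S|^\Lambda$ such sets. By (1), except with probability $e^{-L}$, each is met by more than $192L$ runs.

After deleting at most $96L$ runs, at most $u$ states of $S$ can therefore be absent. Thus $n-D\le d$ and
$$8hB_3\le16h\,b(d)\le16h\varepsilon\Gamma\le\varepsilon .$$
In both cases, Lemma 3 and (3) complete the proof. ∎

### B.5 Theorem 4

If $n$ or $r$ is infinite, a trap of value $b(d)=\infty$ below stands for a finite trap of sufficiently large value.

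**Part (a).** Let $j$ attain the maximum defining $\Gamma^*$, so that $p^j\le1/\Gamma^*$ and $b(n-j)\ge\varepsilon\Gamma^*$. Put $\eta_0=3/\Gamma^*\le\frac14$. Let $i$ be least with $p^i\le\eta_0$; then $1\le i\le j$. Put $q=\eta_0/p^{i-1}\in[p,1)$, and replace $q$ by $1$ if it exceeds $\frac12$. Then $\eta=p^{i-1}q$ lies in $[\eta_0,2\eta_0]$.

The chain $M'$ begins with a row of $i$ states with reward $0$. The first $i-1$ advance with probability $p$. The last enters a trap of depth $n-j$ with probability $q$. All remaining probability goes to $\bot$. Obtain $M$ by replacing the trap with $\bot$.

Both chains belong to $\mathcal C$. Their runs can be coupled to coincide with probability $1-\eta$, and their means differ by $\eta\,b(n-j)\ge3\varepsilon$. Lemma 5 with $M''=M$ gives $K(M)\ge\ell/(4\eta_0)=\Gamma^*\ell/12$.

**A construction for (b) and (c).** Let $\rho\le\theta\le1$, and let $U\subseteq S$ have $\alpha(U)<\theta$. Take $s$ and $q$ from Lemma 4. Neither $s$ nor $s_I$ lies in $U$. Let the target $y$ be $\bot$, a state outside $U$, or the first state of a new trap. Define $M[y]$ as follows.

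1. Remove $U$ and redirect all transitions into $U$ to $y$.
2. Multiply the outgoing probabilities of $s$ by $1-q$, and add probability $q$ of moving to $y$.
3. Remove unreachable states.

All non-zero probabilities are at least $p$, because $q\ge p$ and $(1-q)2p\ge p$. Every state can still reach $\bot$.

Mark a run of $M$ with probability $q$. A run of $M[y]$ can follow it until it enters $U$ or leaves a marked visit to $s$, and move to $y$ instead at that step. The probability $\eta$ of this event does not depend on $y$, and
$$\theta/2\le\eta\le2\theta+\alpha(U).$$
Writing $\mu[y]$ and $V_y$ for the mean and value function of $M[y]$, the coupling gives
$$\mu[y]-\mu[\bot]=\eta\,V_y(y). \tag{7}$$

**Part (b).** Put $\theta=8/\Gamma\le\frac16$ and $d=d(\theta)$. The scale $\theta/4$ is not safe. Hence $\theta>\rho$ and
$$\theta\,b(d)\ge\theta\,b(d(\theta/4))>4\varepsilon .$$
Choose $U$ attaining $u(\theta)$, and let $y$ be the first state of a new trap of depth $d$. Then $M[y]$ has at most $|S|-|U|+d=n$ states, so $M[y]$ and $M[\bot]$ belong to $\mathcal C$.

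By (7), their means differ by $\eta\,b(d)>2\varepsilon$. Since $\eta\le3\theta\le\frac12$, Lemma 5 gives $K(M)\ge\ell/(6\theta)=\Gamma\ell/48$.

**Part (c), case $H>\sigma^2/(12\varepsilon)$.** The hypothesis gives $H>4\mu$. Let $z$ have $V(z)=H$. By Lemma 1, $\mathbb P_z(X>H/2)\ge\frac12$. The strong Markov property and Chebyshev's inequality give
$$\frac{\alpha(z)}2\le\mathbb P(X>H/2)\le\frac{16\sigma^2}{H^2}.$$
Hence $\rho\le\alpha(z)\le\theta$, where $\theta=4608\,\varepsilon^2/\sigma^2\le\frac14$.

Apply the construction with $U=\emptyset$ and $y=z$. Moving probability to a maximiser of $V$ cannot lower the average of $V$ over successors. The new transition matrix $T'$, taken before step 3, therefore satisfies $V\le R+T'V$. Iterating this inequality and using almost sure absorption gives $V_z(z)\ge H$.

By (7), $\mu[z]-\mu[\bot]\ge\theta H/2>192\,\varepsilon$. Since $\eta\le2\theta\le\frac12$, Lemma 5 gives
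$$K(M)\ge\frac{\ell}{4\theta}=\frac{\sigma^2\ell}{18432\,\varepsilon^2}.$$

**Part (c), case $H\le\sigma^2/(12\varepsilon)$.** For integers $m\ge2$, Lemma 1 gives
$$\mathbb E_sX^m=m(m-1)\int_0^\infty t^{m-2}\,\mathbb E_s(X-t)^+\,dt\le mH\,\mathbb E_sX^{m-1}.$$
This yields Kac's classical bound $\mathbb E_sX^m\le m!\,H^m$. Let $0\le\lambda\le6\varepsilon/\sigma^2$. Then $\lambda H\le\frac12$, so $g(s)=\mathbb E_se^{\lambda X}$ lies in $[1,2]$. With $g(\bot)=1$, define $M_\lambda$ by the Doob transform
$$T_\lambda(s,s')=T(s,s')\,e^{\lambda R(s)}\,\frac{g(s')}{g(s)} .$$
These probabilities sum to 1, have the same support as $T$, and are at least $T(s,s')/2$. Thus $M_\lambda\in\mathcal C$.

By telescoping, the law $\mathbb P_\lambda$ of a run of $M_\lambda$ has density $e^{\lambda X}/g(s_I)$ with respect to $\mathbb P$. Its mean $\mu_\lambda$ satisfies
$$\mu_\lambda-\mu=\frac{\mathbb E\big[(X-\mu)(e^{\lambda X}-e^{\lambda\mu})\big]}{g(s_I)}\ge\frac{\lambda\sigma^2}2 .$$
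By continuity, we can choose $\lambda\le6\varepsilon/\sigma^2$ with $\mu_\lambda-\mu=3\varepsilon$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb P_\lambda)\le\mathrm{KL}(\mathbb P\|\mathbb P_\lambda)+\mathrm{KL}(\mathbb P_\lambda\|\mathbb P)=\lambda(\mu_\lambda-\mu)\le\frac{18\varepsilon^2}{\sigma^2}.$$

Take a procedure attaining $k=K(M)$. Let $E$ be the event that it returns, within $k$ runs, an interval of length at most $2\varepsilon$ containing $\mu$. This has probability at least $1-2\delta$ under $M$. It has probability at most $\delta$ under $M_\lambda$, since such an interval misses $\mu_\lambda$.

The Bretagnolle–Huber inequality [14] states that $\nu(E^c)+\nu'(E)\ge\frac12e^{-\mathrm{KL}(\nu\|\nu')}$ for probability measures $\nu,\nu'$. Applied to the $k$ runs and the internal randomness, it gives
$$3\delta\ge\tfrac12e^{-18k\varepsilon^2/\sigma^2}.$$
Hence $K(M)\ge\sigma^2\ell/(18\varepsilon^2)$. ∎
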